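# The HORPO reduction pair is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanqui's dependency pair method for simply typed λ-terms comes with one example of a reduction pair, generated by β-reduction and the 1999 higher-order recursive path ordering (HORPO). We prove that this pair is undecidable on β-normal terms, for every precedence and status, over a fixed signature with functional output types. Three HORPO steps suffice for undecidability, whereas reaching a β-normal term with at most one HORPO step is decidable. The computability ordering that Blanqui suggests as an alternative is undecidable too.

## 1 Introduction

Let $\mathcal R$ be a set of rewrite rules on simply typed λ-terms. Its set $\mathcal{DP}$ of dependency pairs associates with each left-hand side the calls to defined symbols in the corresponding right-hand side. Following Arts and Giesl [1], Blanqui [2] looks for termination proofs in the form of a reduction pair $(>,\ge)$ with $\mathcal R\subseteq{\ge}$ and $\mathcal{DP}\subseteq{>}$. The rules must be *admissible*, which constrains the free variables of right-hand sides. They must also satisfy a condition $(*)$: every call has the type of the left-hand side and uses no variable bound above it. The example of a reduction pair given in [2] is
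$$\big((\to_\beta\cup>_{\rm horpo})^+,\ (\to_\beta\cup>_{\rm horpo})^*\big),$$
where $>_{\rm horpo}$ is the ordering of Jouannaud and Rubio [9]. Its study is left open there, and the ordering $>_{\rm whorco}$ of [3] is suggested as another source of pairs.

We ask whether the required inequalities can be checked, and prove the following.

- The pair above is undecidable, for every precedence and status on a fixed signature of four symbols, two of which have functional output types (Theorem 7). So is the resulting criterion, already for one closed rule (Theorem 8).
- Over a finite signature, reaching a β-normal term with at most one step of $>_{\rm horpo}$ is decidable (Theorem 9).
- The ordering $>_{\rm whorco}$ is undecidable over a signature with one symbol (Theorem 10).

A single comparison $s>_{\rm horpo}t$ is decidable, by recursion on the two terms. The ordering has been formalized [12], presented iteratively [11] and extended [10, 4], and dependency pairs have been developed into a framework [8]. It is known that one comparison per rule is an incomplete way of using a non-transitive ordering [15]. We know of no earlier result on the decidability of the closure above.

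The closest results are Loader's theorem that higher-order β-matching is undecidable [13] and Dudenhefner's new proof of it [7]. Our Theorem 10 adapts their method. That method quantifies over arbitrary λ-terms, whereas $>_{\rm horpo}$ never creates an abstraction, and Theorem 9 shows that one HORPO step cannot play the role of their unknown. Theorem 7 uses a different mechanism: a recursive call is obliged to decrease one of its arguments.

We use one base type $o$ and write $\Rightarrow$ for the type arrow. As in [9], a symbol $f:T_1\times\dots\times T_n\to T$ has an arity and forms terms $f(t_1,\dots,t_n)$ of type $T$. The *output type* $T$ may be an arrow type, as it is for the recursors of Gödel's system T. A term is *pure* if it contains no symbol, and *normal* if it is β-normal. Relations are composed by juxtaposition.

Given a precedence $\ge_{\mathcal F}$ and a status for each symbol, Figure 1 recalls the simply typed version of $>_{\rm horpo}$. We write it $\succ$, write $\succeq$ for its reflexive closure, and let ${\leadsto}={\to_\beta}\cup{\succ}$.

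> **Figure 1. The higher-order recursive path ordering [9]**
>
> Only terms of the same type are compared. For $s=f(\vec s)$, let $s\gg u$ mean that $s\succ u$ or that $s_i\succeq u$ for some $i$.
>
> - (sub) $s\succ t$ if $s_i\succeq t$ for some $i$.
> - (prec) $s\succ g(\vec t)$ if $f>_{\mathcal F}g$ and $s\gg t_j$ for all $j$.
> - (mul) $s\succ g(\vec t)$ if $f\simeq_{\mathcal F}g$ have multiset status and $\vec s\succ_{\rm mul}\vec t$.
> - (lex) $s\succ g(\vec t)$ if $f\simeq_{\mathcal F}g$ have lexicographic status, $\vec s\succ_{\rm lex}\vec t$, and $s\gg t_j$ for all $j$.
> - (flat) $s\succ t_0t_1\dots t_n$ if $n\ge1$ and $s\gg t_j$ for all $j$.
> - (app) $s_1s_2\succ t_1t_2$ if $\{s_1,s_2\}\succ_{\rm mul}\{t_1,t_2\}$.
> - (lam) $\lambda x.u\succ\lambda x.v$ if $u\succ v$.

We use the following properties.

1. The relation $\leadsto$ is stable by substitution and by context [9], and creates no free variable.
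2. We have $s_1s_2\succ t_1t_2$ iff $s_1\succeq t_1$ and $s_2\succeq t_2$, with at least one strict inequality. Hence a pure normal term has no $\leadsto$-reduct.
3. If $s=f(\vec s)\gg u$ and $u$ does not have the type of $s$, then $s_i\succeq u$ for some $i$. This applies to $t_0$ in (flat). Moreover, $s\gg t_j$ holds for all $j$ in (mul) as well.
4. Let $t$ be normal. If $(\lambda x.a)\,b\,\vec v\leadsto^*t$, then $a\{x\mapsto b\}\,\vec v\leadsto^*t$.

Property (3) is immediate. For (2), let $s_2:U$ and $t_2:V$. Each $t_j$ has the type of some $s_i$. If $t_1$ had type $U$, then $V$ would be smaller than the types of both $s_1$ and $s_2$. So $V=U$, and the comparison is componentwise.

For (4), the head redex must eventually be contracted, and until then all steps are componentwise by (2). So the reduction passes through $a'\{x\mapsto b'\}\,\vec v'$, where $a',b',\vec v'$ are reducts of $a,b,\vec v$. We conclude by (1).

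## 2 Data words

A two-counter machine is a finite set of instructions $(p,\mathit{op},p')$, where $\mathit{op}$ increments a counter, decrements a positive counter, or checks that a counter is zero. By Minsky's theorem [14], there is a machine with states $p_0\ne p_f$ such that
$$\mathbb K=\{m\mid (p_0,m,0)\text{ reaches }(p_f,0,0)\}$$
is $\Sigma^0_1$-complete. We add a state $p_{in}$, an instruction $\mathsf{in}$ that increments the first counter and stays in $p_{in}$, and an instruction $\mathsf{go}$ that checks that the second counter is zero and moves from $p_{in}$ to $p_0$. Let $\Delta$ be the resulting set of instructions. A run is *successful* if it leads from $(p_{in},0,0)$ to $(p_f,0,0)$.

We check runs by giving the same name to an increment and to the decrement that cancels it. This idea comes from the theory of data words, in particular from the class automata of Bojańczyk and Lasota [5].

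**Definition 1 (Valid words).** A *data word* is a finite sequence of *items*: instructions $d\in\Delta$, binders $\nu x$ and names $x$. Distinct binders bind distinct names, and each name occurs only after its binder. A *marking* gives a bit $i$ to each name $x$, and replaces $\nu x$ by the letter $\mathsf b_i$ and $x$ by the letter $\mathsf n_i$. This yields a word over $\Sigma=\Delta\cup\{\mathsf b_0,\mathsf b_1,\mathsf n_0,\mathsf n_1\}$.

Let $L\subseteq\Sigma^*$ be the regular language of the words such that:

- (a) the word is a sequence of blocks $d\,\mathsf b_i$ with $d$ an increment, $d\,\mathsf n_i$ with $d$ a decrement, and $d$ with $d$ a zero test, whose instructions form a path from $p_{in}$ to $p_f$;
- (b) if $\mathsf b_1$ occurs exactly once, then $\mathsf n_1$ occurs exactly once and later, their two blocks act on the same counter, and no zero test of that counter lies between them.

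A data word is *valid* if all its markings belong to $L$.

Let $V_m=\mathsf{in}\ \nu x_1\ \dots\ \mathsf{in}\ \nu x_m\ \mathsf{go}$.

**Lemma 2.** *The following are equivalent:*

- *$m\in\mathbb K$;*
- *some valid word contains $\mathsf{in}$ exactly $m$ times;*
- *some valid word has the form $V_mW$.*

*In the last case, $W$ is not empty and does not end with a binder.*

**Proof.** Consider a valid word. By (a), each increment carries a binder and each decrement carries a name. Apply (b) to the markings in which exactly one name has bit 1. This shows that names pair the increments of each counter bijectively with later decrements of that counter, and that no pair surrounds a zero test of it. The value of a counter is therefore the number of its pending increments. This number is positive before each decrement, and is zero at each zero test and at the end. So the instructions form a successful run.

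Conversely, take a successful run. Give a new name to each increment, and give each decrement the name of a pending increment of the same counter. The resulting word is valid.

The equivalences follow, since a successful run consists of $\mathsf{in}^m\,\mathsf{go}$ followed by a run of the original machine from $(p_0,m,0)$. The last assertion follows from $p_0\neq p_f$ and (b). ∎

Fix a complete deterministic automaton for $L$, with states $Q=\{1,\dots,N\}$, transition function $\delta$, initial state $q_0$ and final states $F$. Define the types
$$\mathsf B=o\Rightarrow o,\qquad \mathsf Q=\underbrace{\mathsf B\Rightarrow\dots\Rightarrow\mathsf B}_{N}\Rightarrow\mathsf B,\qquad \tau=\mathsf Q\Rightarrow\mathsf B,\qquad\theta=\tau\Rightarrow\tau .$$
Let $\vec p$ be the following list of variables:
$$c:\tau\Rightarrow\tau\Rightarrow\tau,\qquad \nu:(\theta\Rightarrow\tau)\Rightarrow\tau,\qquad e_1,e_2:\tau,\qquad a_d:\theta\quad(d\in\Delta).$$
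Names are further variables of type $\theta$. Let $\mathsf h:\tau\times\tau\to\tau$ be a symbol.

**Definition 3 (Trees).** *Trees* are the terms of type $\tau$ given by
$$Y::=e_1\mid e_2\mid\mathsf h(e_1,e_2)\mid a_d\,Y\mid x\,Y\mid\nu(\lambda x.Y)\mid c\,Y\,Y ,$$
where $x$ is a name. The first three forms are *leaves*. The *branch* of a leaf is the sequence of items $d$, $x$, $\nu x$ read from the root to that leaf, ignoring $c$. A tree is *closed* if it has no free name. Its branches are then data words.

For a data word $W$, we write $W[u]$ for the term built in the same way, without $c$, that reads $W$ and ends with $u$. The binders of $W$ may capture names of $u$. Let $\alpha$ be the type of $\lambda\vec p.Y$.

Trees are evaluated by the following pure terms, all taken in normal form. Here $\pi_q:\mathsf Q$ is the $q$-th projection, $z:o$ is a variable, $X\subseteq Q$ and $a\in\Sigma$.
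$$\begin{aligned}
\langle X\rangle&=\lambda s.\,s\,b_1\dots b_N,\quad\text{where } b_q=\lambda x.x\text{ if }q\in X,\text{ and }b_q=\lambda x.z\text{ otherwise},\\
\langle a\rangle&=\lambda us.\,s\,(u\,\pi_{\delta(1,a)})\dots(u\,\pi_{\delta(N,a)}),\\
\hat c&=\lambda uvsx.\,u\,s\,(v\,s\,x),\\
\hat\nu&=\lambda v.\,\hat c\,\big(\langle\mathsf b_0\rangle(v\,\langle\mathsf n_0\rangle)\big)\,\big(\langle\mathsf b_1\rangle(v\,\langle\mathsf n_1\rangle)\big).
\end{aligned}$$
For $i\in\{1,2\}$, let $\rho_i$ be the substitution
$$c\mapsto\hat c,\quad \nu\mapsto\hat\nu,\quad a_d\mapsto\langle d\rangle,\quad e_i\mapsto\langle F\rangle,\quad e_{3-i}\mapsto\langle Q\rangle .$$
Given variables $y_1,y_2:o$, let
$$E_i=\lambda X^\alpha.\;X\,(\vec p\rho_i)\,\pi_{q_0}\,y_i .$$

We interpret terms in the model of monotone functions over $\{0<1\}$, with $\mathsf h$ as the pointwise join. Unless a valuation is mentioned, $z$ has value 0 and $y_1,y_2$ have value 1.

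**Lemma 4.** *Let $Y$ be a closed tree. Then $[\![E_i(\lambda\vec p.Y)]\!]=1$ iff the branch of every leaf $e_i$ of $Y$ is valid. If $Y$ is pure, this holds iff $E_i(\lambda\vec p.Y)\to_\beta^*y_i$.*

**Proof.** Say that a value $\varphi$ of type $\tau$ *represents* $X\subseteq Q$ if $\varphi([\![\pi_q]\!])$ is the identity for $q\in X$ and the constant 0 for $q\notin X$. Then $\langle X\rangle$ represents $X$. If $\varphi$ and $\varphi'$ represent $X$ and $X'$, then:

- $\hat c\,\varphi\,\varphi'$ represents $X\cap X'$;
- $\varphi\vee\varphi'$ represents $X\cup X'$;
- $\langle a\rangle\varphi$ represents $\{q\mid\delta(q,a)\in X\}$.

Under $\rho_i$, a leaf $e_i$ therefore represents $F$, and the other two kinds of leaves represent $Q$.

Now let $Y$ be any tree. Give a bit $j$ to each of its free names, and replace that name by $\langle\mathsf n_j\rangle$. We claim that $Y\rho_i$ represents the set of states $q$ with the following property: for every leaf $e_i$, and every choice of bits for the binders on its branch, the marked branch leads from $q$ into $F$.

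The claim follows by induction on $Y$. Leaves have just been treated, $c$ takes an intersection, and $a_d$ or a name reads one letter. Finally, $\hat\nu$ reads a binder and takes the intersection over its two possible bits. Taking $Y$ closed and $q=q_0$ gives the first assertion.

If $Y$ is pure, then $E_i(\lambda\vec p.Y)$ is a pure term of type $o$ whose free variables are among $y_i$ and $z$. Its normal form is thus $y_i$ or $z$, according to its value. ∎

## 3 The path ordering pair

We build a tree whose branches list the candidate runs and whose leaves are all $\mathsf h(e_1,e_2)$. By Lemma 4, this tree passes both tests $E_1$ and $E_2$. We then make the target reachable only through a recursive call on a $\succ$-smaller tree. This fixes at least one leaf to $e_1$ or $e_2$, and the branch of that leaf must be valid.

Let $\gamma$ be the type of $G_0$ below, in which $\ell:\tau$ and $P:\theta$. Given a variable $G:\gamma$, let
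$$\begin{aligned}
G_0&=\lambda c\nu\ell P.\;c\,(P\ell)\,\big(\nu(\lambda x.\,x\,\ell)\big),\\
G^+&=\lambda c\nu\ell P.\;c\,\big(P\,(G\,c\,\nu\,\ell\,P)\big)\,\Big(\nu\big(\lambda x.\,G\,c\,\nu\,\ell\,(\lambda u.\,c\,(Pu)\,(xu))\big)\Big),\\
G_{n+1}&=G^+\{G\mapsto G_n\}.
\end{aligned}$$
A *pool* for a non-empty set of variables of type $\theta$ is a term $\lambda u.C$, where $C$ combines by means of $c$ the terms $x\,u$, one for each $x$ in the set. Fix $m$, and let $P_m$ be a pool for $x_1,\dots,x_m$ and all the $a_d$. Let
$$A=\lambda\vec p.\;V_m[\,G\,c\,\nu\,\mathsf h(e_1,e_2)\,P_m\,],\qquad A_n=A\{G\mapsto G_n\}.$$

Let $\mu=(\gamma\Rightarrow o)\Rightarrow o$, and let $w:o\Rightarrow o\Rightarrow o$ be a variable. Let $\omega$ be the type of $\lambda wy_1y_2z.\,z$. The signature consists of $\mathsf h$ and
$$\mathsf g:(\mu\Rightarrow\mu)\times\mu\to\mu,\qquad
\mathsf f:\alpha\times(\alpha\Rightarrow o)\times(\alpha\Rightarrow o)\times(o\Rightarrow o)\to o,\qquad
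\mathsf k:\omega\to o .$$
It does not depend on $m$. Finally, let
$$Z=\lambda k.\,k\,G_0,\qquad S=\lambda vk.\,v\,(\lambda G.\,k\,G^+),\qquad D=\lambda x^o.\,w\,x\,x,$$
$$K=\lambda G.\,\mathsf f(A,E_1,E_2,D),\qquad s_m=\mathsf g(S,Z)\,K,\qquad t=w\,y_1\,y_2 .$$
The terms $s_m$ and $t$ are normal. The terms $S,Z,E_1,E_2,D$ are pure and normal, so they have no reduct.

By induction on $n$, the term $S^nZ\,K'$ reduces to $K'G_n$ for every $K'$, by contracting only head redexes of the form considered in (4). In particular, by such steps,
$$S^nZ\,K\to_\beta^*\mathsf f(A_n,E_1,E_2,D).\tag{†}$$

**Lemma 5.** *The following hold for every precedence and status.*

- *(a) If $u\leadsto v$ and $u$ contains no symbol other than $\mathsf h$, then neither does $v$, and $[\![u]\!]\ge[\![v]\!]$ under every valuation. Moreover, $\mathsf h(e_1,e_2)\succ r$ iff $r\in\{e_1,e_2\}$.*
- *(b) $\mathsf g(S,Z)\succ r$ iff $r=S^nZ$ for some $n\geq0$.*
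- *(c) Let $F_1,F_2\in\{E_1,E_2\}$ and $\mathsf f(X,F_1,F_2,D)\succ r$. Then $r=D^jr_0$ for some $j\ge0$, where either $r_0=E_iX'$ with $X\succeq X'$, or $r_0=\mathsf f(X',F_1',F_2',D)$ with $X\succ X'$ and $F_1',F_2'\in\{E_1,E_2\}$.*
- *(d) $\mathsf k(u)\succ r$ iff $r=\mathsf k(u')$ with $u\succ u'$.*

**Proof.** The rules (prec), (mul) and (lex) never change the head symbol. Indeed, only $\mathsf f$ and $\mathsf k$ share an output type. By (3), passing from one to the other is impossible, since $\omega$ is neither $o$ nor an argument type of $\mathsf f$, and $\alpha$ is neither $o$ nor $\omega$. Since arities are fixed, (mul) and (lex) also require some argument on the right to be strictly smaller than an argument on the left.

(a) A β-step preserves values. For $\succ$, we use induction on the derivation. The rules (app) and (lam) follow from (2) and monotonicity. Let $u=\mathsf h(u_1,u_2)$. By (3), (flat) does not apply, since no $u_i$ has a type larger than $\tau$. In the remaining rules, $v$ is bounded by some $u_i$, or $v$ is the join of two terms bounded by $u$ or by some $u_i$. When $u_1,u_2$ are variables, only (sub) applies.

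(b) The rule (sub) gives $Z$, and (mul) and (lex) do not apply. In (flat), $t_0=S$ by (3). So the right-hand side is $S\,t_1$, with $t_1=Z$ or $\mathsf g(S,Z)\succ t_1$. Both directions follow by induction.

(c) We use induction on $r$. No argument has type $o$, so (sub) does not apply. In (mul) and (lex), (3) gives $r=\mathsf f(X',F'_1,F'_2,D)$ with $F_1',F_2'\in\{E_1,E_2\}$. Only $X$ can decrease, so $X\succ X'$.

In (flat), $t_0$ is bounded by an argument. It cannot have type $\alpha$, because $t_1$ would then have the type of $c$, which (3) excludes. So either $t_0=E_i$ and $X\succeq t_1$, or $t_0=D$ and the induction hypothesis applies to $t_1$.

(d) The rule (sub) fails for typing reasons. In (flat), $t_1$ would have the type of $w$, which (3) excludes. Only (mul) and (lex) remain. The converse is (1). ∎

**Lemma 6.** *The normal form of $A_n$ is $\lambda\vec p.Y_n$, where $Y_n$ is a closed tree whose leaves are all $\mathsf h(e_1,e_2)$. Moreover:*

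- *(a) Every branch of $Y_n$ starts with $V_m$. Every data word $V_mW$, where $W$ has $n+1$ items and does not end with a binder, is a branch of $Y_n$.*
- *(b) If $A_n\to_\beta^*A'\succ A''$, then the normal form of $A''$ is $\lambda\vec p.Y$, where $Y$ is obtained from $Y_n$ by replacing one or more leaves by $e_1$ or $e_2$.*

**Proof.** Let $P$ be a pool for the $a_d$ and a set $\mathcal N$ of names. We show by induction on $n$ that $G_n\,c\,\nu\,\mathsf h(e_1,e_2)\,P$ normalizes to a tree with leaves $\mathsf h(e_1,e_2)$ and free names in $\mathcal N$. We also show that its branches include every sequence of $n+1$ items that does not end with a binder and whose names are in $\mathcal N$ or bound earlier.

For $n=0$, these sequences are provided by $P\ell$. For $n+1$, the first argument of $c$ in $G^+$ provides those that start with an instruction or a name. The second provides those that start with a binder $\nu x$, because $\lambda u.\,c\,(Pu)\,(xu)$ normalizes to the pool extended by $x$. This proves the first assertion and (a).

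For (b), write $A_n=\lambda\vec p.\,B\{\ell\mapsto\mathsf h(e_1,e_2)\}$, with $B$ pure and $\ell$ a new variable. By inspection of $G_0$, $G^+$ and $P_m$, the term $B$ is a λI-term: each of its abstractions uses its variable. Recall that β-reduction sends a λI-term to a λI-term with the same free variables.

The term $\mathsf h(e_1,e_2)$ is normal and is not an abstraction. Hence $A'=\lambda\vec p.\,C\{\ell\mapsto\mathsf h(e_1,e_2)\}$ with $B\to_\beta^*C$. By (2), (lam) and Lemma 5(a), $A''$ is obtained from $A'$ by replacing one or more occurrences of $\mathsf h(e_1,e_2)$ by $e_1$ or $e_2$.

Replace the occurrences of $\ell$ in $C$ by distinct variables $\ell_1,\dots,\ell_r$, and let $C^*$ be the normal form of the resulting λI-term. Every $\ell_j$ occurs in $C^*$. Replacing all of them by $\mathsf h(e_1,e_2)$ gives $Y_n$. Replacing each by the leaf found at the corresponding position of $A''$ gives the body of the normal form of $A''$. At least one of these leaves is $e_1$ or $e_2$. ∎

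**Theorem 7.** *Over the signature $\{\mathsf f,\mathsf g,\mathsf h,\mathsf k\}$, and for every precedence and status, the following are equivalent:*

- *(i) $m\in\mathbb K$;*
- *(ii) $s_m\,(\succ\to_\beta^*)^3\,t$;*
- *(iii) $s_m\leadsto^*t$.*

*Hence every relation between $(\succ\to_\beta^*)^3$ and $\leadsto^*$ is undecidable, even on normal terms and with a fixed right-hand side. In particular, $\leadsto^+$ and $\leadsto^*$ are $\Sigma^0_1$-complete.*

**Proof.** (i) implies (ii). By Lemmas 2 and 6(a), some $Y_n$ has a leaf with a valid branch. Let $Y$ be $Y_n$ with this leaf replaced by $e_1$. Let $Y^1$ be $Y$ with all other leaves replaced by $e_2$, and let $Y^2$ be $Y$ with all other leaves replaced by $e_1$.

The only leaf $e_1$ of $Y^1$ has a valid branch, and $Y^2$ has no leaf $e_2$. By Lemma 4, $E_i(\lambda\vec p.Y^i)\to_\beta^*y_i$ for $i=1,2$. Let $u=\mathsf f(\lambda\vec p.Y,E_1,E_2,D)$. Then
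$$\begin{aligned}
s_m&\succ S^nZ\,K&&\to_\beta^*\ \mathsf f(\lambda\vec p.Y_n,E_1,E_2,D)\\
&\succ D\,u&&\to_\beta\ w\,u\,u\\
&\succ w\,\big(E_1(\lambda\vec p.Y^1)\big)\,\big(E_2(\lambda\vec p.Y^2)\big)&&\to_\beta^*\ t .
\end{aligned}$$
The first line uses Lemma 5(b) and (†). The second uses (flat), $Y_n\succ Y$ and (1). The third uses (flat), $Y\succeq Y^i$ and (2).

(ii) implies (iii) trivially.

(iii) implies (i). Until its head is rewritten, a reduct of $s_m$ has the form $\mathsf g(S,Z)\,K'$ with $K\leadsto^*K'$. The term $t$ does not have this form. By (2) and Lemma 5(b), there are thus $n$ and a reduct $K'$ of $K$ with $S^nZ\,K'\leadsto^*t$. Hence $S^nZ\,K\leadsto^*t$. By (†) and (4), $\mathsf f(A_n,E_1,E_2,D)\leadsto^*t$.

A β-step from this term can only act on its first argument. Isolating the first $\succ$-step, we get
$$A_n\to_\beta^*A',\qquad \mathsf f(A',E_1,E_2,D)\succ r\leadsto^*t .$$
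We apply Lemma 5(c). If $r=D^j(E_iX')$ with $A'\succeq X'$, then $y_{3-i}$ is not free in $r$, since $A'$ is closed. This contradicts (1). Therefore $r=D^j\,\mathsf f(A'',F_1,F_2,D)$, with $A'\succ A''$ and $F_1,F_2\in\{E_1,E_2\}$.

Let $\mathcal B$ be the smallest set that:

- contains every $v$ such that $E_1A''\leadsto^*v$ or $E_2A''\leadsto^*v$;
- contains every $\mathsf f(X,F'_1,F'_2,D)$ with $A''\leadsto^*X$ and $F_1',F_2'\in\{E_1,E_2\}$;
- contains $D\,v$ and $w\,v\,v'$ whenever it contains $v$ and $v'$.

By (2) and Lemma 5(c), $\mathcal B$ is closed under $\leadsto$. It contains $r$, hence also $t$.

The variable $w$ is not free in $E_iA''$. So $t$ belongs to $\mathcal B$ by the third clause, and $y_1,y_2$ belong to it by the first. Since $y_i$ is not free in $E_{3-i}A''$, we obtain $E_iA''\leadsto^*y_i$ for both $i=1$ and $i=2$. By Lemma 5(a), $[\![E_1A'']\!]=[\![E_2A'']\!]=1$.

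By Lemma 6(b), $A''$ normalizes to $\lambda\vec p.Y$, where $Y$ has a leaf $e_i$ for some $i$. By Lemma 4 for this $i$, the branch of that leaf is valid. It starts with $V_m$, so $m\in\mathbb K$ by Lemma 2.

Finally, $s_m$ is computable from $m$, and $\leadsto^+$ and $\leadsto^*$ are recursively enumerable. ∎

**Theorem 8.** *Over the same signature, it is undecidable whether an admissible system $\mathcal R$ satisfying $(*)$ has $\mathcal R\subseteq{\leadsto^*}$ and $\mathcal{DP}\subseteq{\leadsto^+}$. This holds for systems with a single closed normal rule, whether the precedence and status are fixed or may be chosen.*

**Proof.** Let $\mathcal R$ consist of the rule
$$\mathsf k(\lambda wy_1y_2z.\,s_m)\to\mathsf k(\lambda wy_1y_2z.\,t).$$
It is admissible because its right-hand side is closed. The only defined symbol is $\mathsf k$. So the rule is its own unique dependency pair, and $(*)$ holds. By Lemma 5(d), both inclusions hold iff $s_m\leadsto^+t$. By Theorem 7, this is equivalent to $m\in\mathbb K$, for every precedence and status. ∎

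## 4 A single step

The relation $\succ$ is infinitely branching, as Lemma 5(b) shows. So even the search for one intermediate term is not a finite search. It can nevertheless be carried out in a finite model. We use a β-version of Statman's finite completeness theorem [16], together with tree grammars, much as Comon and Jurski do for matching [17].

**Theorem 9.** *Given a finite signature with a precedence and a status, a term $s$ and a normal term $t$, it is decidable whether $s\,(\to_\beta^*\succeq\to_\beta^*)\,t$.*

**Proof.** The term $s$ has finitely many β-reducts. So it suffices to decide whether $s\succeq r\to_\beta^*t$ for some $r$.

For the purpose of interpretation, we read $f(\vec u)$ as an application $f\vec u$ and treat symbols as variables. We choose the bound variables of $t$ pairwise distinct and not free in $s$ or $t$. Let $\mathrm{Sub}$ be the set of subterms of $t$, and $\mathrm{Sub}_T$ the set of those of type $T$. Define the finite sets
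$$\mathcal D_o=\mathcal P(\mathrm{Sub}_o),\qquad \mathcal D_{U\Rightarrow V}=\mathcal P(\mathrm{Sub}_{U\Rightarrow V})\times\mathcal D_V^{\,\mathcal D_U}.$$
Write $|d|$ for the first component of $d$, with $|d|=d$ at type $o$. For $X\subseteq\mathrm{Sub}_T$, define ${\uparrow}X\in\mathcal D_T$ by ${\uparrow}X=X$ at type $o$, and at arrow types by
$${\uparrow}X=\big(X,\ d\mapsto{\uparrow}\{uv\in\mathrm{Sub}\mid u\in X,\ v\in|d|\}\big).$$
Let $\xi_0$ be the valuation $x\mapsto{\uparrow}(\{x\}\cap\mathrm{Sub})$.

Application is interpreted by the second component. An abstraction whose body defines the function $\varphi$ is interpreted by
$$\big(\{\lambda y.v\in\mathrm{Sub}\text{ of the same type}\mid v\in|\varphi(\xi_0(y))|\},\ \varphi\big).$$
This value depends only on $\varphi$. So the substitution lemma holds, and the interpretation is invariant under β-reduction.

Let $r$ be normal, and let $t'\in\mathrm{Sub}$ have no bound variable that is free in $r$. We show by induction on the size of $r$ that $t'\in|[\![r]\!]\xi_0|$ iff $r=t'$.

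- If $r=x\,r_1\dots r_n$, then $|[\![r]\!]\xi_0|$ consists of the subterms $x\,v_1\dots v_n$ with $v_j\in|[\![r_j]\!]\xi_0|$ for all $j$. The induction hypothesis applies to each $r_j$.
- If $r=\lambda x.u$, then $t'$ is a member iff $t'=\lambda y.v$ with $v\in|[\![u\{x\mapsto y\}]\!]\xi_0|$. The induction hypothesis applies to $u\{x\mapsto y\}$, and $y$ is not free in $r$.

Consequently, if $s\succeq r$, then $r\to_\beta^*t$ iff $t\in|[\![r]\!]\xi_0|$.

It remains to compute the denotations of the terms $r\preceq s$. Figure 1 is a finite tree grammar for the sets $\{r\mid u\succ r\}$, where $u$ ranges over the subterms of $s$. Indeed, the types determine $n$ in (flat), and there are finitely many ways to satisfy (mul) or (lex). Once such a case is chosen, the components of $r$ are chosen independently. Each is either equal to a given subterm of $s$ or smaller than a given subterm of $s$.

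The generated terms use only the variables of $s$. Their denotations, as functions of the values of these variables, therefore range over finite sets. They are computed from the grammar by a least fixpoint iteration. ∎

## 5 The computability ordering

We recall from [3, Definitions 16 and 18] what is needed about $>_{\rm whorco}$, for which symbols are curried. One has $f\vec t>_{\rm whorco}u$ iff $u$ has the type of $f\vec t$, has no new free variable, and belongs to the computability closure of $f\vec t$.

This closure contains $\vec t$ and the variables not free in $\vec t$. It is closed under application, abstraction on those variables, β-reduction, and rewriting with $>_{\rm whorco}$ itself. It has three further rules:

- (prec) adds the symbols smaller than $f$;
- (decomp) extracts accessible arguments from a member headed by a symbol;
- (call) adds calls on smaller arguments. An argument can decrease only if it contains a β-redex or a symbol.

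The relation $>_{\rm horco}$ is the closure of $>_{\rm whorco}$ by context.

Take a single symbol $\mathsf f_0:(\alpha\Rightarrow o)\Rightarrow o$, with lexicographic status, and let $M:\alpha\Rightarrow o$ be pure and normal. Then the three further rules never apply, and no member of the closure can be rewritten by $>_{\rm whorco}$. The closure of $\mathsf f_0M$ is thus the set $\mathcal C$ of β-reducts of the terms $C\{x\mapsto M\}$, where $C$ is pure and shares no free variable with $M$.

In the next proof, the shape of an unknown term is controlled by a second equation in which a free variable forbids η-expansion. This technique is due to Dowek and Loader [6, 13], and we follow its use in [7].

**Theorem 10.** *Over the signature $\{\mathsf f_0\}$, there is a pure normal term $M$ with the following property. For every relation $>$ between $>_{\rm whorco}$ and $(\to_\beta\cup>_{\rm horco})^+$, the set of normal terms $u$ such that $\mathsf f_0M>u$ is undecidable.*

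**Proof.** Let $I=\lambda u^\tau.u$. Let $\sigma$ map $\nu$ to $\lambda v.\,vI$, and map $a_d$ to $I$ for every $d\neq\mathsf{in}$. Given a new variable $w'$, let $M$ be the normal form of
$$\lambda X^\alpha.\;w'\,(\lambda y_1z.\,E_1X)\,\big(\lambda\vec p.\,X\,(\vec p\sigma)\big),$$
and let
$$N_m=w'\,(\lambda y_1z.\,y_1)\,(\lambda\vec p.\,a_{\mathsf{in}}^m\,e_1).$$
The only free variable of $M$ is $w'$. We prove that $\mathsf f_0M>N_m$ iff $m\in\mathbb K$.

If $m\in\mathbb K$, take a valid word $W$ with $m$ occurrences of $\mathsf{in}$. By Lemma 4, $M\,(\lambda\vec p.W[e_1])\to_\beta^*N_m$. Hence $N_m\in\mathcal C$ and $\mathsf f_0M>_{\rm whorco}N_m$.

Conversely, assume that $\mathsf f_0M\,(\to_\beta\cup>_{\rm horco})^+\,N_m$. The first step either acts at the root or replaces $\mathsf f_0$ by a closed pure term. In both cases the result is in $\mathcal C$, and all later steps are β-steps. So $C\{x\mapsto M\}\to_\beta^*N_m$ for some pure $C$ in which $w'$ is not free.

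By confluence, we may take $C$ normal. It has type $o$, and its head variable must be $x$, since any other head would persist. Thus $MX\to_\beta^*N_m$ for some pure $X$. By renaming, none of $\vec p,y_1,z$ is free in $X$. Let $Y$ be the normal form of $X\vec p$. Then
$$E_1(\lambda\vec p.Y)=_\beta y_1\qquad\text{and}\qquad Y\sigma=_\beta a_{\mathsf{in}}^m\,e_1 .$$

We claim that the second equation forces $Y=W[e_1]$ for a data word $W$ with $m$ occurrences of $\mathsf{in}$. We prove this by induction on $Y$, for all $m$, allowing $\sigma$ to send also the names bound so far to $I$. The term $Y$ is not an abstraction, since otherwise the normal form of $Y\sigma$ would be one. Let $b$ be its head variable.

- If $b\notin\operatorname{dom}(\sigma)$, then $b$ heads the normal form of $Y\sigma$. So either $Y=e_1$ and $m=0$, or $Y=a_{\mathsf{in}}Y'$ with $Y'\sigma=_\beta a_{\mathsf{in}}^{m-1}e_1$. In the latter case, apply the induction hypothesis to $Y'$.
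- If $b\sigma=I$, then $Y=b\,Y'$ and $Y\sigma=_\beta Y'\sigma$. Apply the induction hypothesis to $Y'$.
- If $b=\nu$, then $Y=\nu\,V$ with $V:\theta\Rightarrow\tau$, and $Y\sigma=_\beta(V\sigma)\,I$. Suppose that $V$ is not an abstraction. Its head is then in $\operatorname{dom}(\sigma)$, or else it persists and is $a_{\mathsf{in}}$ or $e_1$. So its head has type $\tau$, $\theta$ or $(\theta\Rightarrow\tau)\Rightarrow\tau$, and no variable of these types heads a term of type $\theta\Rightarrow\tau$. Hence $V=\lambda x.Y'$. Apply the induction hypothesis to $Y'$, with $\sigma$ extended by $x\mapsto I$.

This proves the claim. By the first equation and Lemma 4, $W$ is valid. By Lemma 2, $m\in\mathbb K$. ∎

Theorems 7 and 9 leave open the case of exactly two HORPO steps. Theorem 7 also relies on the functional output type of $\mathsf g$, and we do not know whether the pair is decidable when all output types are base types. Finally, our proof does not cover the later orderings of [10, 4]. In these, a β-step counts as a decrease and an application may be greater than its argument, so Lemma 6(b) is no longer available.
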